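# A Sonnenschein–Mantel–Debreu Theorem for Economies Under Uncertainty with a Common Expected Utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies Radner exchange economies on a finite event tree, with complete forward markets, common beliefs, smooth utilities additive over dates and commodities, and at most countably many types of agents. Every smooth map satisfying Walras' law is shown to be an exact mean excess demand on any given compact set of positive prices, and every nonempty compact set of positive prices to be an exact equilibrium set. The agents can be taken to differ only in their endowments, if their common utility has state-dependent weights. With state-independent utilities and common discounting, the equilibrium sets are precisely the nonempty compact sets on which the price density of each commodity ranks the contingencies in a fixed way, and identical preferences again suffice.

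**Keywords** Radner equilibrium; Expected utility; Excess demand; Equilibrium set; Risk aversion

## 1 Introduction

In [17], Radner defined equilibrium for a sequence of spot and forward markets in which uncertainty is resolved gradually. Milasi and Scopelliti [15] recast such an equilibrium, for expected utility maximizers with common beliefs, as a stochastic quasi-variational inequality. The operator of their price problem is the excess demand. They link uniqueness to a monotonicity property of demand, and their algorithm relies on the convexity of a gap function. Both points lead to one question: what structure does expected utility give to the excess demand and to its zeros?

For general preferences the answer is classical. Sonnenschein [18], Mantel [11] and Debreu [6] showed that, on a compact set of positive prices, excess demand is restricted only by continuity, homogeneity and Walras' law. Mas-Colell [13] showed that every nonempty compact set of positive prices is an equilibrium set. There are decomposition theorems for homothetic preferences [12], identical preferences [9], incomplete markets [4, 7] and mean-variance preferences [5]. These constructions do not yield expected utilities with common beliefs.

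Expected utility does impose restrictions. State prices and aggregate endowments are oppositely ordered, by the mutuality principle of Borch [3]. Kubler [10] found observable restrictions in financial markets. Relative risk aversion at most one gives gross substitutability [8], and further uniqueness conditions are surveyed in [19].

Our purpose is to determine how much freedom remains. We consider complete forward markets and smooth, strictly concave Inada utilities that are additive over dates and commodities, and we allow countably many types. Let $n$ be the number of contingent commodities. We prove the following.

- Every $C^\infty$ map satisfying Walras' law is, on any compact set $K$ of positive prices, the mean excess demand of agents who share one expected utility with state-dependent weights. If $K$ has at least two points, state-independent utility with common discounting achieves this exactly when the price density of each commodity ranks the contingencies in one strict order throughout $K$ (Theorem 1).
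- The equilibrium sets are the nonempty compact sets. Under state independence and common discounting, they are those on which these rankings, ties included, are constant. Identical preferences suffice in both cases, and finite sets need only finitely many agents (Theorem 2).
- On suitable open sets of prices these constructions work with relative risk aversion at most $2+\varepsilon$. With the bound $2$ they work on no open set (Theorem 3).
- For fixed $n$, matching arbitrary derivatives up to order $m$ at a price takes on the order of $m^{n-2}$ types. For $n\ge3$, infinitely many types are therefore unavoidable in Theorem 1, whereas $n$ agents suffice in [6] (Theorem 4).

To our knowledge, these are the first exact theorems of this kind for a common von Neumann–Morgenstern utility and common beliefs.

Several ideas are borrowed. The splitting of an excess demand into projected coordinate vectors goes back to [6]. Placing different behaviors at different wealth levels of one preference is the idea of [9]. Prescribing the zeros first and then excluding unwanted equilibria is the strategy of [13]. Expansions in ridge functions are standard in approximation theory [2, 16]. The new ingredient is a utility for which individual demand is an explicit ridge function with a free profile, together with an inequality that controls demand where the explicit formula fails.

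Section 2 presents the economy, and Section 3 passes to present-value prices and records the necessary conditions. Section 4 contains the construction. The two characterizations are proved in Section 5. Section 6 treats risk aversion and the number of types.

## 2 Set up of the Model

We use the market structure of [15]. The dates are $t=0,\dots,T$, with $T\ge1$. The contingencies form a finite event tree $\Xi$ with $N$ nodes and root $\xi_0$, and $t(\xi)$ is the date of $\xi$. A scenario $\omega\in\Omega$ is a complete path $(\xi_t(\omega))_{t=0}^T$ and has probability $\pi(\omega)>0$. We write $\pi(\xi)$ for the probability of reaching $\xi$. There are $H$ commodities. These data are arbitrary and fixed.

An *economy* $\mathcal E$ has a finite or countable set $\mathcal I$ of types. Type $i$ has mass $\mu_i>0$ and endowment $e_i\in\mathbb R^{HN}_{++}$, with $\sum_i\mu_i=1$ and $\sup_i\|e_i\|<\infty$. We call $\mathcal E$ *finite* if $\mathcal I$ is finite and the masses are rational. Replicating the types then gives an ordinary economy with finitely many agents.

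A spot market with prices $p(\xi)$ opens at each $\xi$. At $\xi_0$, a contract delivering one unit of commodity 1 at $\xi\ne\xi_0$ is traded at price $q(\xi)$. The budget set $M_i(p,q)$ consists of the pairs $(x,z)\in\mathbb R^{HN}_+\times\mathbb R^{N-1}$ such that

$$\langle p(\xi_0),x(\xi_0)-e_i(\xi_0)\rangle+\langle q,z\rangle\le0,\qquad \langle p(\xi),x(\xi)-e_i(\xi)\rangle\le p^1(\xi)z(\xi)\quad\forall\xi\ne\xi_0 .$$

Forward positions are unbounded; see Remark 1 for the bound used in [15].

Let $\mathfrak U$ be the set of $C^\infty$ functions $u$ on $(0,\infty)$ with $u'>0$, $u''<0$, $u'(0+)=\infty$ and $u'(\infty)=0$, extended to $0$ by their limit. The relative risk aversion of $u$ is $R_u(x):=-xu''(x)/u'(x)$. Throughout, type $i$ maximizes an expected utility

$$\mathcal U_i(x)=\sum_{\omega\in\Omega}\pi(\omega)\sum_{t=0}^T\sum_{h=1}^H u_{i,\xi_t(\omega),h}\big(x^h(\xi_t(\omega))\big),\qquad u_{i\xi h}\in\mathfrak U. \tag{1}$$

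We fix a discount factor $\beta>0$ and consider two further properties.

**Assumptions**

**(S)** *State independence:* $u_{i\xi h}=\beta^{t(\xi)}u_{ih}$ with $u_{ih}\in\mathfrak U$.

**(I)** *Identical preferences:* $u_{i\xi h}=c_{\xi h}\,u$, where $u\in\mathfrak U$ and the constants $c_{\xi h}>0$ do not depend on $i$.

When $H=1$, the two together say that everybody maximizes the same $\mathbb E\sum_t\beta^tu(x_t)$. By strict monotonicity, only positive prices need to be considered.

**Definition 1.** *An* equilibrium *of $\mathcal E$ is a vector $((x_i,z_i)_{i\in\mathcal I},p,q)$ with positive prices such that each $(x_i,z_i)$ maximizes $\mathcal U_i$ on $M_i(p,q)$, and*
$$\sum_i\mu_ix_i\le\sum_i\mu_ie_i,\qquad\sum_i\mu_iz_i=0 .$$

## 3 Excess demand and price densities: preliminary notions

Put $n:=HN\ge2$, index the pairs $(\xi,h)$ by $j=1,\dots,n$, and let $\Delta:=\{P\in\mathbb R^n_{++}:\sum_jP_j=1\}$. To $(p,q)$ we associate the present-value price $P\in\Delta$ given by

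$$P(\xi_0)=c\,p(\xi_0),\qquad P(\xi)=c\,q(\xi)\,p(\xi)/p^1(\xi)\quad(\xi\neq\xi_0),$$

where $c>0$ normalizes. Every $P\in\Delta$ arises in this way, and it determines $(p,q)$ up to the unit of account at each node.

With $u_{ij}:=\pi(\xi)u_{i\xi h}$ we have $\mathcal U_i(x)=\sum_ju_{ij}(x_j)$. The maximizer $x_i(P)$ of $\mathcal U_i$ subject to $\langle P,x-e_i\rangle\le0$ is unique and smooth in $P$. It is characterized by

$$u_{ij}'(x_{ij})=P_j/\lambda_i\quad\forall j,\qquad\langle P,x_i-e_i\rangle=0, \tag{2}$$

for some $\lambda_i>0$. We define

$$Z_{\mathcal E}(P):=\sum_i\mu_i\,(x_i(P)-e_i),\qquad \operatorname{Eq}(\mathcal E):=\{P\in\Delta:Z_{\mathcal E}(P)=0\}.$$

The series converges locally uniformly, because $0\le P_jx_{ij}\le\langle P,e_i\rangle$. The next statement is classical [1, 14].

**Proposition 1.** *The prices $(p,q)$ belong to an equilibrium if and only if $P\in\operatorname{Eq}(\mathcal E)$. This set is nonempty and compact.*

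*Proof.* Multiplying the constraint at each $\xi\ne\xi_0$ by $q(\xi)/p^1(\xi)$ and adding these to the one at $\xi_0$ gives $\langle P,x-e_i\rangle\le0$. Conversely, any such $x$ is financed by $z(\xi)=\langle p(\xi),x(\xi)-e_i(\xi)\rangle/p^1(\xi)$. So the optimal plan is $x_i(P)$ with this $z$. By Walras' law, $Z_{\mathcal E}(P)\le0$ means $Z_{\mathcal E}(P)=0$, which also clears the forward markets.

Let $P$ tend to a boundary point, with $P_j\to0$, and suppose that $x_i(P)$ stays bounded. Wealth stays away from zero. Hence, along a subsequence, some commodity has both price and consumption away from zero. By (2), $1/\lambda_i$ is bounded, so $x_{ij}\to\infty$, a contradiction. Thus $Z_{\mathcal E}$ is continuous, bounded below, satisfies Walras' law, and tends to infinity in norm at the boundary. Such a map has a zero [14, Proposition 17.C.1], and its zero set is compact. □

**Definition 2.** *A* Walras field *is a $C^\infty$ map $Z:\Delta\to\mathbb R^n$ with $\langle P,Z(P)\rangle=0$ for all $P$.*

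**Definition 3.** *The* price density *of commodity $h$ at $\xi$ is $\hat P^h(\xi):=P^h(\xi)/(\beta^{t(\xi)}\pi(\xi))$. A set $K\subset\Delta$ is* ranked *if, for all $h,\xi,\xi'$, the sign ($-$, $0$ or $+$) of $\hat P^h(\xi)-\hat P^h(\xi')$ is constant on $K$. It is* strictly ranked *if, moreover, this sign is nonzero whenever $\xi\ne\xi'$.*

Under (I), the utility is proportional to $\sum_j\alpha_ju(x_j)$ with $\alpha\in\Delta$, and every $\alpha\in\Delta$ can occur. We then speak of an *$\alpha$-economy* and write $\rho_j:=P_j/\alpha_j$. If $\alpha_{(\xi,h)}=c_h\beta^{t(\xi)}\pi(\xi)$ for some constants $c_h$, we call $\alpha$ *state-independent*; the economy then also satisfies (S).

The formula $u'=1/g^{-1}$ associates a function $u\in\mathfrak U$ with each increasing $C^\infty$ diffeomorphism $g$ of $(0,\infty)$. In an $\alpha$-economy,

$$x_{ij}=g(\lambda_i/\rho_j),\qquad R_u(g(r))=\frac{g(r)}{r\,g'(r)}. \tag{3}$$

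**Proposition 2** (mutuality, see [3]). *Let $X:=\sum_i\mu_ix_i(P)$. Under (S), $X^h(\xi)-X^h(\xi')$ has the sign of $\hat P^h(\xi')-\hat P^h(\xi)$. In an $\alpha$-economy, $X_j-X_{j'}$ has the sign of $\rho_{j'}-\rho_j$.*

*Proof.* By (2) and (3), these sign relations hold for each type. □

We say that $K$ is *$\alpha$-ordered* if, after one renumbering of the indices, $\rho_1<\dots<\rho_n$ throughout $K$.

**Proposition 3.** *Let $K\subset\Delta$ be nonempty and compact.*

*(i) $K$ is $\alpha$-ordered for some $\alpha\in\Delta$.*

*(ii) If $K$ is ranked, there is a state-independent $\alpha$ such that every difference $\rho_j-\rho_{j'}$ has constant sign on $K$. If $K$ is strictly ranked, this $\alpha$ can be chosen so that $K$ is $\alpha$-ordered.*

*Proof.* Price ratios are bounded on $K$. For $M$ large, take $\alpha_j$ proportional to $M^{-j}$ in (i), and $c_h$ proportional to $M^{-h}$ in (ii). □

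## 4 The economy with identical preferences

This section uses only the number $n\ge2$, a vector $\alpha\in\Delta$ and a nonempty compact $\alpha$-ordered set $K$. Put

$$\alpha_*:=\min_j\alpha_j,\qquad\Lambda:=\max_K\rho_n/\rho_1>1,\qquad R_K:=2+5(\Lambda-1)/\alpha_* .$$

Fix $\kappa>\Lambda$ with $4(\kappa-1)<5(\Lambda-1)$, and set $L:=\log\kappa$ and $w:=(\kappa-1)/\alpha_*$. The *gaps* of a price are

$$d_j:=\log(\rho_{j+1}/\rho_j)\quad(j<n),\qquad d_n:=\log(\kappa\rho_1/\rho_n).$$

They sum to $L$ and are positive on $K$. Choose $a>1$ close to $1$ and $\eta>0$ small, so that

$$\min_jd_j>2\eta\ \text{ on }K,\qquad 4n(e^\eta-e^{-\eta})\le\alpha_*w,\qquad 1+a(1+4w)e^{\eta/2}\le R_K. \tag{4}$$

In particular $L>4\eta$. We shall work on the compact sets

$$Q:=\{P\in\Delta:d_j\ge0\ \ \forall j\},\qquad Q_\eta:=\{P\in\Delta:d_j\ge2\eta\ \ \forall j\}.$$

The set $Q_\eta$ is a neighborhood of $K$, and all ratios $\rho_j/\rho_k$ lie in $[1/\kappa,\kappa]$ on $Q$.

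Let $\mathbf 1_k$ be the $k$-th unit vector, $\mathbf 1$ the vector of ones, and $\rho^{-1}:=(1/\rho_j)_j$. The maps $D_k(P):=\mathbf 1_k-P_k\,\rho^{-1}$ are Walras fields, and every Walras field satisfies

$$Z=\sum_{k=1}^nZ_kD_k. \tag{5}$$

We use on $\Delta$ the global charts $y^k:=(\rho_j/\rho_k)_{j\ne k}$.

**Definition 4.** *A* ridge series *is a finite or infinite sum*

$$Z(P)=\sum_{i\ge1}F_i\big(\theta_i(\rho)/\rho_{k(i)}\big)\,D_{k(i)}(P),\qquad P\in Q. \tag{6}$$

*Here $k(i)\in\{1,\dots,n\}$, each $\theta_i$ is a linear form whose coefficients have absolute values summing to at most $1$, and $F_i\in C^\infty(\mathbb R)$. For each $m$, the norm of $F_i$ in $C^m([-2\kappa,2\kappa])$ must decay faster than every power of $i$.*

**Proposition 4.** *(i) Every Walras field is a ridge series on $Q$.*

*(ii) If each $Y_k$ is a polynomial of degree at most $m$ in $y^k$, then $\sum_kY_kD_k$ is a ridge series with at most $nB_m$ terms, where $B_m:=\binom{m+n-2}{n-2}$.*

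*Proof.* (i) Write $Z_k$ in the chart $y^k$. Multiply it by a smooth cutoff equal to $1$ on $[1/\kappa,\kappa]^{n-1}$ and supported in $(0,2\kappa)^{n-1}$. A Fourier expansion gives, on $Q$,
$$Z_k=\sum_{\nu\in\mathbb Z^{n-1}}c_{k\nu}\cos\big(\langle\nu,y^k\rangle/\kappa+\phi_{k\nu}\big),$$
with coefficients decaying faster than every power of $|\nu|_1$. Enumerate the pairs $(k,\nu)$ by nondecreasing $|\nu|_1$. Then $i$ and $1+|\nu|_1$ are polynomially bounded in terms of each other. Take
$$\theta_i(\rho)=\frac{\sum_{j\ne k}\nu_j\rho_j}{1+|\nu|_1},\qquad F_i(s)=c_{k\nu}\cos\big((1+|\nu|_1)s/\kappa+\phi_{k\nu}\big),$$
and use (5).

(ii) The homogeneous polynomials of degree $m$ in $n-1$ variables have a basis $\theta_1^m,\dots,\theta_{B_m}^m$ of powers of linear forms (see [16]). By differentiation, the lower powers of the same forms span the homogeneous polynomials of each lower degree. So $Y_k$ is a sum of $B_m$ univariate polynomials in these forms, which we may normalize. □

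We next introduce the endowments. For $k\in\{1,\dots,n\}$, let $b^k_j$ equal $a+4w$ for $j<k$, $a+2w$ for $j=k$, and $a$ for $j>k$. Given $A>0$ and a linear form $\ell$, define $v(k,\ell)\in\mathbb R^n$ by the identity of linear forms

$$\langle P,v(k,\ell)\rangle=\rho_k+(\alpha_k+1/A)\,\ell(\rho), \tag{7}$$

and put

$$e(k,\ell):=b^k+v(k,\ell),\qquad W(k,\ell):=\Big(\rho_k+\frac{\ell(\rho)}A\Big)\rho^{-1}+\frac{\ell(\rho)}{\rho_k}\mathbf 1_k-v(k,\ell).$$

All three expressions are affine in $\ell$. Let $O_k$ be the open set of forms $\ell$ such that $|\ell(\rho)|<w\rho_k$ on $Q$ and $e(k,\ell)\in\mathbb R^n_{++}$.

**Proposition 5.** *There are arbitrarily large $A$ for which one can find positive rationals $\bar\mu_1,\dots,\bar\mu_n$ with sum $1$ and forms $\bar\ell_k\in O_k$ such that*

$$\sum_k\bar\mu_k\,v(k,\bar\ell_k)=\mathbf 1,\qquad\sum_k\bar\mu_k\,W(k,\bar\ell_k)=0. \tag{8}$$

*Proof.* For any $A>0$ and $\bar\mu\in\Delta$, set
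$$\tilde\rho:=\sum_j\frac{A\bar\mu_j+1}{A+n}\,\rho_j,\qquad\bar\ell_k(\rho):=\frac{\rho_k-\tilde\rho}{\bar\mu_k}.$$
Then $\sum_k\bar\mu_k(\rho_k+\bar\ell_k/A)=\tilde\rho$. By (7), the inner product of $P$ with the first sum in (8) is $\tilde\rho+\sum_k\alpha_k(\rho_k-\tilde\rho)=\langle P,\mathbf 1\rangle$. This proves the first identity. The $j$-th component of the second sum is then $\tilde\rho/\rho_j+(\rho_j-\tilde\rho)/\rho_j-1=0$.

Let $A\to\infty$ and $\bar\mu\to\alpha$ through rational vectors. The form $\bar\ell_k$ tends to $(\rho_k-\sum_j\alpha_j\rho_j)/\alpha_k$. On $Q$, this has absolute value at most $(1-\alpha_k)w\rho_k$. Moreover $v(k,\bar\ell_k)\to(2/\alpha_k)\mathbf 1_k-\mathbf 1$, while $b^k_j\ge a>1$. Hence eventually $\bar\ell_k\in O_k$. □

We fix such data, with $A\ge3n/\alpha_*$ and $1\pm3w/(2A)\in(e^{-\eta/2},e^{\eta/2})$.

Now we define the utility. In the relevant range, $g$ will have slope one except on a single steep step. Small ripples on the step will carry the terms of (6).

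Let $J_i$ be disjoint open subintervals of $(w,5w/4)$, with labels $k(i)\in\{1,\dots,n\}$. Let $\psi_i\in C_c^\infty(J_i)$ satisfy

$$|\psi_i'|\le\frac1{2A},\qquad\sum_i\|\psi_i\|_{C^m}<\infty\quad\forall m. \tag{9}$$

For $|\zeta|\le3w/2$ put

$$r(\zeta):=1+\frac\zeta A-\sum_i\alpha_{k(i)}\psi_i(\zeta),\qquad\gamma(r(\zeta)):=a+2w+\zeta+\sum_i\psi_i(\zeta). \tag{10}$$

The derivatives in $\zeta$ of the right-hand sides lie in $[1/(2A),3/(2A)]$ and $[1/2,3/2]$, respectively. So (10) defines a smooth function $\gamma$ on a compact subinterval of $(e^{-\eta/2},e^{\eta/2})$. On this interval $\gamma'\ge A/3$, and $\gamma$ rises from $a+w/2$ to $a+7w/2$. Extend $\gamma$ to a smooth nondecreasing function on $(0,\infty)$, equal to $a$ for $r\le e^{-\eta/2}$ and to $a+4w$ for $r\ge e^{\eta/2}$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(s)=0$ for $|s|\le L-\eta$ and $\chi(s)=1$ for $|s|\ge L-3\eta/4$. Put $\Gamma:=(1+a+4w)/(1+a)$, choose $M\ge1$ with $e^{M\eta/4}\ge\Gamma$, and define

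$$g(r):=(r+\gamma(r))\exp\Big(M\int_0^{\log r}\chi(s)\,ds\Big).$$

**Proposition 6.** *The function $g$ is an increasing $C^\infty$ diffeomorphism of $(0,\infty)$, and its utility satisfies $R_u\le R_K$. Moreover:*

*(i) $g(r)=r+\gamma(r)$ on $[e^{-\eta},e^\eta]$, and*
$$\begin{aligned}g(r)-r&\ge a&&\text{if }r\ge e^\eta/\kappa,&\qquad g(r)-r&\le a&&\text{if }r\le e^{-\eta/2},\\ g(r)-r&\ge a+4w&&\text{if }r\ge e^{\eta/2},&g(r)-r&\le a+4w&&\text{if }r\le\kappa e^{-\eta};\end{aligned}$$

*(ii) $g(\kappa r)\ge\Gamma g(r)$ for all $r>0$;*

*(iii) if $\hat r=r(\zeta)$ with $|\zeta|\le5w/4$, and $r\in[e^{-\eta},e^\eta]$, then $\alpha_*|\gamma(r)-\gamma(\hat r)|\ge n|r-\hat r|$.*

*Proof.* We have $g(0+)=0$, $g(\infty)=\infty$ and
$$\frac{rg'(r)}{g(r)}\ge\frac r{r+\gamma(r)}+M\chi(\log r)>0 .$$
By (3), the risk aversion is at most $1$ for $r\le1/\kappa$, at most $1+a\kappa$ on $[1/\kappa,e^{-\eta/2}]$, and at most $1+(a+4w)e^{\eta/2}$ for larger $r$. Since $\kappa\le1+w$, (4) gives $R_u\le R_K$.

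(i) The exponential factor is at least $1$ for $r\ge e^\eta/\kappa$ and at most $1$ for $r\le\kappa e^{-\eta}$.

(ii) If $[\log r,\log r+L]$ contains $[-\eta/2,\eta/2]$, then $g(\kappa r)/g(r)\ge g(e^{\eta/2})/g(e^{-\eta/2})\ge\Gamma$. Otherwise it contains an interval of length $\eta/4$ on which $\chi=1$, and the ratio is at least $e^{M\eta/4}$.

(iii) If $r$ lies in the interval parametrized by (10), use $\gamma'\ge A/3\ge n/\alpha_*$. Otherwise $|\gamma(r)-\gamma(\hat r)|\ge w/4$, and the second condition in (4) applies. □

For $l\in\{1,\dots,n\}$, let $\sigma^l_j$ be the position of $j$ in the list $l+1,\dots,n,1,\dots,l$. The next proposition computes demand on $Q_\eta$, and gives the sign of a weighted error on the rest of $Q$.

**Proposition 7.** *Consider an agent with utility $\sum_j\alpha_ju(x_j)$ and endowment $e=e(k,\ell)\in\mathbb R^n_{++}$, and write $\zeta:=\ell(\rho)/\rho_k$. Suppose that one of the following holds:*

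- *$|\zeta|<w$ on $Q$, in which case we put $\psi:=0$;*
- *$\zeta\in J_i$ on $Q$ for some $i$ with $k(i)=k$, in which case we put $\psi:=\psi_i$.*

*Let $\hat x:=e+W(k,\ell)+\psi(\zeta)D_k$. Then the demand $x$ equals $\hat x$ on $Q_\eta$. If $P\in Q$ and $d_l(P)\ge2\eta$, then*

$$\sum_j\sigma^l_jP_j(x_j-\hat x_j)\ge0. \tag{11}$$

*Proof.* Fix $P\in Q$ and put $\hat r:=r(\zeta)=1+\zeta/A-\alpha_k\psi(\zeta)$. By the definitions and (7),

$$\hat x=\hat r\rho_k\,\rho^{-1}+b^k+(\zeta+\psi(\zeta))\mathbf 1_k,\qquad\langle P,\hat x\rangle=\langle P,b^k\rangle+\rho_k+(\alpha_k+1/A)\ell(\rho)=\langle P,e\rangle. \tag{12}$$

By (3), $x_j=g(r\rho_k/\rho_j)$, where $r$ is the unique number for which this bundle costs $\langle P,e\rangle$.

**Claim 1** *If $P\in Q_\eta$, then $x=\hat x$.*

Recall that $|\log\hat r|<\eta/2$. The number $\hat r\rho_k/\rho_j$ therefore lies in $[e^{\eta/2},\kappa e^{-\eta}]$ for $j<k$, and in $[e^\eta/\kappa,e^{-\eta/2}]$ for $j>k$. Proposition 6(i) and (10) give $\hat x_j=g(\hat r\rho_k/\rho_j)$ for all $j$. By (12), $r=\hat r$.

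**Claim 2** *For every $P\in Q$, one has $e^{-\eta}<r<e^\eta$.*

By Proposition 6(i), the bundle with parameter $e^\eta$ costs at least $e^\eta\rho_k+\langle P,b^k\rangle+2wP_k$. The bundle with parameter $e^{-\eta}$ costs at most $e^{-\eta}\rho_k+\langle P,b^k\rangle-2wP_k$. Since $|\zeta+\psi(\zeta)|\le2w$, the cost of $\hat x$ lies strictly between these two numbers. Cost is increasing in the parameter, so the claim follows.

**Claim 3** *Let $d_l\ge2\eta$, and put $\delta_j:=x_j-r\rho_k/\rho_j-b^k_j$ for $j\ne k$. Then $(\sigma^l_j-\sigma^l_k)\delta_j\ge0$.*

Write $s_j:=\log(r\rho_k/\rho_j)$. The number $|\log(\rho_k/\rho_j)|$ is the sum of the gaps between $j$ and $k$. It is at least $2\eta$ if $d_l$ is one of them, and at most $L-2\eta$ otherwise. Claim 2 and Proposition 6(i) give four cases.

- If $k\le l<j$, then $\sigma_j^l<\sigma_k^l$ and $s_j\le-\eta$, so $\delta_j\le0$.
- For any other $j>k$, $\sigma_j^l>\sigma_k^l$ and $s_j\ge\eta-L$, so $\delta_j\ge0$.
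- If $j\le l<k$, then $\sigma_j^l>\sigma_k^l$ and $s_j\ge\eta$, so $\delta_j\ge0$.
- For any other $j<k$, $\sigma_j^l<\sigma_k^l$ and $s_j\le L-\eta$, so $\delta_j\le0$.

It remains to deduce (11). We have
$$x_j-\hat x_j=(r-\hat r)\rho_k/\rho_j+\delta_j\quad(j\ne k),\qquad x_k-\hat x_k=r-\hat r+\gamma(r)-\gamma(\hat r).$$
The two bundles have the same cost, so
$$\rho_k(r-\hat r)+P_k(\gamma(r)-\gamma(\hat r))+\sum_{j\ne k}P_j\delta_j=0 .$$
The first two terms cannot have opposite signs. With $S:=\sum_{j\ne k}P_j|\delta_j|$, we obtain $P_k|\gamma(r)-\gamma(\hat r)|\le S$. Proposition 6(iii) then gives $n\rho_k|r-\hat r|\le S$. Using equality of costs again, and Claim 3,
$$\sum_j\sigma^l_jP_j(x_j-\hat x_j)=\sum_{j\ne k}(\sigma^l_j-\sigma^l_k)\big(P_j\delta_j+\alpha_j\rho_k(r-\hat r)\big)\ge S-n\rho_k|r-\hat r|\ge0.\qquad\square$$

**Proposition 8.** *For every ridge series $Z$ there is an $\alpha$-economy $\mathcal E$, with $R_u\le R_K$, such that:*

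*(i) $Z_{\mathcal E}=Z$ on $Q_\eta$;*

*(ii) $\sum_j\sigma^l_jP_j(Z_{\mathcal E,j}(P)-Z_j(P))\ge0$ whenever $P\in Q$ and $d_l(P)\ge2\eta$;*

*(iii) $\operatorname{Eq}(\mathcal E)\subset Q$.*

*If the series has $I<\infty$ terms, then $\mathcal E$ is finite and has $I+n$ types.*

*Proof.* We introduce one type for each term of (6), and $n$ balancing types.

Put $s_i:=s/i^2$. For small $s\in(0,\alpha_*/2)$, there are disjoint intervals $J_i=(\zeta_i-3\kappa s_i,\zeta_i+3\kappa s_i)$ in $(w,5w/4)$. Type $i$ has mass $\mu_i:=\mu/i^2$ and endowment $e(k(i),\ell_i)$, where
$$\ell_i(\rho):=\zeta_i\rho_{k(i)}+s_i\theta_i(\rho).$$
On $Q$ we have $|\theta_i(\rho)|\le\kappa\rho_{k(i)}$, so $\ell_i(\rho)/\rho_{k(i)}\in J_i$. By (7), each component of $v(k(i),\ell_i)$ is at least $-2s/\alpha_*>-1$. These endowments are thus positive, and they are uniformly bounded.

The $k$-th balancing type has mass $\mu_k^0$ and endowment $e(k,\ell_k^0)$, determined by

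$$\mu^0_k+\sum_{k(i)=k}\mu_i=\bar\mu_k,\qquad\mu_k^0\ell_k^0+\sum_{k(i)=k}\mu_i\ell_i=\bar\mu_k\bar\ell_k. \tag{13}$$

Fix a rational $\mu>0$ so small that $\mu_k^0>0$ and $\ell_k^0\in O_k$ for all $k$.

Let $\vartheta$ be a smooth cutoff equal to $1$ on $[-\kappa,\kappa]$ and supported in $[-2\kappa,2\kappa]$. Put
$$\psi_i(\zeta):=\frac{\varepsilon}{\mu_i}\,(\vartheta F_i)\Big(\frac{\zeta-\zeta_i}{s_i}\Big).$$
Then $\|\psi_i\|_{C^m}\le\varepsilon C_m\,i^{2m+2}\|F_i\|_{C^m([-2\kappa,2\kappa])}$, so (9) holds for small $\varepsilon>0$. Give every type the utility of Proposition 6 built from these $\psi_i$.

Proposition 7 applies to every type. Since $W$ is affine in $\ell$, (8) and (13) show that the terms $W$ have mean zero. The mean of $\hat x-e$ on $Q$ is therefore
$$\sum_i\mu_i\,\psi_i\big(\ell_i(\rho)/\rho_{k(i)}\big)D_{k(i)}=\varepsilon Z.$$
This gives (i) and (ii) with $\varepsilon Z$ in place of $Z$.

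In the same way, the mean endowment is $\bar e=\mathbf 1+\sum_k\bar\mu_kb^k$, that is,
$$\bar e_j=1+a+2w\bar\mu_j+4w\sum_{k>j}\bar\mu_k .$$
Hence $\bar e_1>\dots>\bar e_n$ and $\bar e_1<\Gamma\bar e_n$. At an equilibrium, Proposition 2 gives $\rho_1<\dots<\rho_n$. If $\rho_n\ge\kappa\rho_1$, then (3) and Proposition 6(ii) give $x_1\ge\Gamma x_n$ for every type. Averaging yields $\bar e_1\ge\Gamma\bar e_n$, which is false. This proves (iii).

Finally, replace $u(x)$ by $u(\varepsilon x)$ and divide all endowments by $\varepsilon$. This divides the excess demand by $\varepsilon$ and preserves the bound on $R_u$. □

## 5 A characterization of excess demands and equilibrium sets

**Theorem 1.** *Let $K\subset\Delta$ be nonempty and compact.*

*(i) Every Walras field coincides on $K$ with the excess demand of an economy satisfying (I). For any $\alpha$ such that $K$ is $\alpha$-ordered, one can take an $\alpha$-economy with $R_u\le R_K$.*

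*(ii) If $K$ has at least two points, the following are equivalent:*

- *(a) $K$ is strictly ranked;*
- *(b) every Walras field coincides on $K$ with the excess demand of an economy satisfying (S) and (I);*
- *(c) every Walras field coincides on $K$ with the excess demand of an economy satisfying (S).*

*Proof.* Statement (i) and the implication (a)⇒(b) follow from Propositions 3, 4(i) and 8(i). Clearly (b) implies (c).

Suppose that (a) fails. Then there are $h$, $\xi\ne\xi'$ and distinct $P,P'\in K$ such that $\hat P^h(\xi)-\hat P^h(\xi')$ is nonpositive at $P$ and nonnegative at $P'$. Put $j=(\xi,h)$ and $j'=(\xi',h)$. By Proposition 2, every economy satisfying (S), with mean endowment $\bar e$, obeys
$$Z_{\mathcal E,j}(P)-Z_{\mathcal E,j'}(P)\ \ge\ \bar e_{j'}-\bar e_j\ \ge\ Z_{\mathcal E,j}(P')-Z_{\mathcal E,j'}(P').$$
The values of a Walras field at $P$ and $P'$ can be prescribed freely in $P^\perp$ and $P'^\perp$. The difference of the coordinates $j$ and $j'$ takes all real values on each of these hyperplanes. So some Walras field violates the inequality, and (c) fails. □

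Theorem 1 does not exclude equilibria outside $K$. Parts (ii) and (iii) of Proposition 8 allow us to do so.

**Theorem 2.** *Let $E\subset\Delta$.*

*(i) $E=\operatorname{Eq}(\mathcal E)$ for some economy if and only if $E$ is nonempty and compact.*

*(ii) $E=\operatorname{Eq}(\mathcal E)$ for some economy satisfying (S) if and only if $E$ is nonempty, compact and ranked.*

*In both cases the economy can be chosen to satisfy (I), and also to be finite when $E$ is finite. If $E$ is nonempty, compact and $\alpha$-ordered, it can be an $\alpha$-economy with $R_u\le R_E$.*

*Proof.* Necessity follows from Propositions 1 and 2, since the mean demand is the same at all equilibria.

**Claim 1** *Every nonempty compact $\alpha$-ordered set $E$ is the equilibrium set of an $\alpha$-economy with $R_u\le R_E$.*

Apply Section 4 with $K=E$. Fix $P^*\in E$, and put $\tilde d_j:=d_j-d_j(P^*)$ and $\tilde d_0:=\tilde d_n$. Let $\varphi\ge0$ be a $C^\infty$ function on $\Delta$ with zero set $E$; every closed set admits such a function. Define the Walras field
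$$Z_j(P):=\varphi(P)\,\frac{\tilde d_j-\tilde d_{j-1}}{P_j}.$$
Read the indices cyclically. Then $\sigma^l_{j+1}-\sigma^l_j$ equals $1$ for $j\ne l$ and $1-n$ for $j=l$. Since $\sum_{j=1}^n\tilde d_j=0$, summation by parts gives

$$\sum_j\sigma^l_jP_jZ_j(P)=n\,\varphi(P)\,\tilde d_l. \tag{14}$$

Let $\mathcal E$ be the economy given by Propositions 4(i) and 8. Then $E\subset\operatorname{Eq}(\mathcal E)\subset Q$.

Take $P\in Q\setminus E$ and choose $l$ maximizing $\tilde d_l$. The gaps determine the price and $P\ne P^*$, so $\tilde d_l>0$. In particular $d_l(P)>d_l(P^*)>2\eta$. Proposition 8(ii) and (14) give $\sum_j\sigma^l_jP_jZ_{\mathcal E,j}(P)>0$. Thus $P$ is not an equilibrium.

**Claim 2** *If $E$ is also finite, the economy in Claim 1 can be chosen finite.*

Take $\varphi(P)=\prod_{P'\in E}\|P-P'\|^2$, which is at least a positive multiple of $\operatorname{dist}(P,E)^2$. We have $n\max_l\tilde d_l\ge\max_j|\tilde d_j|$, and on $Q$ the price is a Lipschitz function of its gaps. So, for some $c>0$,

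$$n\,\varphi(P)\max_l\tilde d_l\ge c\operatorname{dist}(P,E)^3\qquad\forall P\in Q. \tag{15}$$

Approximate $Z_k$ in $C^3([1/\kappa,\kappa]^{n-1})$ by a polynomial $Y_k$ in $y^k$. After adding a small Hermite interpolation polynomial, $Y_k-Z_k$ vanishes with its derivatives of order at most two at the points of $E$. Put $Z':=\sum_kY_kD_k$. If the approximation is close enough, (5) and Taylor's formula give
$$\max_j|Z'_j(P)-Z_j(P)|\le\frac c{2n}\operatorname{dist}(P,E)^3\qquad\forall P\in Q.$$
Thus $Z'$ vanishes on $E$. By (14) and (15), $\sum_j\sigma^l_jP_jZ'_j>0$ on $Q\setminus E$ for the maximizing $l$. By Proposition 4(ii), $Z'$ is a finite ridge series, and the argument of Claim 1 applies to it.

Together with Proposition 3(i), Claims 1 and 2 prove (i).

**Claim 3** *The condition in (ii) is sufficient.*

Take $\alpha$ from Proposition 3(ii). Group the indices into blocks, with $j$ and $j'$ in the same block when $\rho_j=\rho_{j'}$ on $E$. If there is only one block, then $E=\{\alpha\}$, and a single agent with endowment $\mathbf 1$ suffices.

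Otherwise, merge each block into one commodity by adding its weights and its prices. The values of $\rho$ are unchanged, and the image of $E$ is ordered for the merged weights. Apply Claim 1 or 2 to this image. Return to $n$ commodities by keeping $u$ and making each endowment constant on blocks.

By Proposition 2, $\rho$ is constant on blocks at every equilibrium of the resulting $\alpha$-economy. At such prices, (3) and the budget equation coincide with those of the merged economy. Hence the equilibrium set is $E$. □

**Remark 1.** Let $H=1$ and let $E$ be finite. The bound on forward positions in [15] exceeds the total endowment, and at an equilibrium $z_i(\xi)=x_i(\xi)-e_i(\xi)$. The bound is therefore slack and, by concavity, does not change the equilibrium set.

The utility can also be made smooth at $0$, as [15] requires. Before the final rescaling in Proposition 8, replace $u(x)$ by $u(x+\epsilon)$ and $e_i$ by $e_i-\epsilon\mathbf 1$. Demands take the form $(g(\lambda_i/\rho_j)-\epsilon)^+$. For small $\epsilon$, the excess demand on $Q$ is unchanged and the proof of Proposition 8(iii) still applies.

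So every nonempty finite subset of $\Delta$ is an equilibrium set under the assumptions of [15], with identical preferences. The gap function in Section 6 of that paper is nonnegative and its zeros are the equilibria, so it is not convex in general. The convergence argument given there needs further hypotheses, even when all agents have the same preferences.

**Remark 2.** The necessity statements concern the additive class (1). For $H\ge2$, we do not characterize state-independent utilities that are nonadditive across commodities. Also, the function $u$ depends on the field or set to be realized, and its absolute risk aversion is not monotone.

## 6 Risk aversion and number of types

The constant $2$ appears in uniqueness results for two agents and two goods (see [19, Section 3.2]). It is also the exact threshold for the local versions of Theorems 1 and 2.

**Theorem 3.** *(i) Let $\varepsilon>0$. Every $\bar P\in\Delta$ has an open neighborhood $O$ with the following property: economies satisfying (I) and $R_u\le2+\varepsilon$ realize every Walras field on $O$, and every nonempty compact subset of $O$ as an equilibrium set. Some nonempty open set $O$ has this property with economies satisfying both (S) and (I).*

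*(ii) If $R_{u_{ij}}\le2$ for all $i$ and $j$, then $Z_{\mathcal E}$ does not vanish identically on any nonempty open subset of $\Delta$.*

*Proof.* (i) Choose $\alpha$ close to $\bar P$ such that the ratios $\bar P_j/\alpha_j$ are distinct. Let $K$ be a small closed ball around $\bar P$, with interior $O$. Then $\Lambda$ is close to $1$ while $\alpha_*$ stays away from $0$, so $R_K\le2+\varepsilon$. Apply Theorems 1 and 2. For the last assertion, fix a state-independent $\alpha$ first, and choose $\bar P$ close to it with distinct ratios.

(ii) Extend demand to $\mathbb R^n_{++}$ by homogeneity. Fix a type, drop its index, and put
$$y_j:=\log P_j,\qquad V_j:=P_j(x_j-e_j),\qquad\tau_j:=-P_j\frac{u_j'(x_j)}{u_j''(x_j)},\qquad\tau:=\sum_j\tau_j,\qquad s_j:=\frac{\tau_j}\tau .$$
The hypothesis gives $V_j\le P_jx_j\le2\tau_j$. Differentiating (2), we find
$$P_j\,dx_j=\tau_j(d\log\lambda-dy_j),\qquad\tau\,d\log\lambda=\sum_j(\tau_j-V_j)\,dy_j .$$
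Let $s:=\max_js_j<1$. Since $\sum_jV_j=0$,
$$\operatorname{div}_yV=\tau\Big(\sum_js_j^2-1\Big)+\sum_j(s-s_j)V_j\le\tau\Big(2s-\sum_js_j^2-1\Big)\le-\tau(1-s)^2<0 .$$
Hence $\int\langle V,\nabla\phi\rangle\,dy>0$ for every nonzero, nonnegative $\phi\in C_c^\infty(\mathbb R^n)$. By locally uniform convergence, the same holds for the mean of $V$ over the types. This mean is $(P_jZ_{\mathcal E,j})_j$, which therefore cannot vanish on an open set. □

Finally we count types. The *$m$-jet* of a map at $\bar P$ is the collection of its derivatives of order at most $m$ there. The $m$-jets of Walras fields form a vector space of dimension

$$(n-1)\binom{m+n-1}{n-1}=(m+n-1)B_m,\qquad B_m=\binom{m+n-2}{n-2}. \tag{16}$$

**Theorem 4.** *Let $m\ge1$ and $\bar P\in\Delta$.*

*(i) On a compact $\alpha$-ordered set, every Walras field is a $C^m$ limit of excess demands of finite $\alpha$-economies.*

*(ii) Every $m$-jet of a Walras field at $\bar P$ is realized by a finite economy satisfying (I) with at most $n(B_m+1)$ types. If $\{\bar P\}$ is strictly ranked, this economy can also satisfy (S).*

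*(iii) The $m$-jets at $\bar P$ realized by economies with at most $B_m/n$ types form a Lebesgue null set.*

*(iv) If $n\ge3$, there is a residual set of Walras fields, in the topology of locally uniform convergence of all derivatives, none of which agrees on any nonempty open set with the excess demand of an economy with finitely many types.*

*Proof.* For (i), approximate each $Z_k$ in $C^m$ by a polynomial $Y_k$ in $y^k$. For (ii), choose $\alpha$ by Proposition 3 with $K=\{\bar P\}$, and let $Y_k$ be the Taylor polynomial of degree $m$ of $Z_k$ in the chart $y^k$. In both cases, apply Propositions 4(ii) and 8 to $\sum_kY_kD_k$, recalling that $Q_\eta$ is a neighborhood of $K$.

(iii) By (2), the contribution of one type to $Z_{\mathcal E}$, mass included, has the form $(G_j(sP_j))_j$. Here the $G_j$ are smooth functions of one variable with $G_j'<0$, and $s=s(P)$ solves $\sum_jP_jG_j(sP_j)=0$. We normalize so that $s(\bar P)=1$.

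By implicit differentiation, the $m$-jet of this contribution at $\bar P$ is a fixed smooth function of the $n(m+1)$ numbers $G_j^{(l)}(\bar P_j)$, $0\le l\le m$. These numbers lie in a relatively open subset of the hyperplane $\sum_j\bar P_jG_j(\bar P_j)=0$. So the jets obtained with $I\le B_m/n$ types lie in a smooth image of a manifold of dimension less than $In(m+1)\le(m+1)B_m$. By (16) this image is null. It is also $\sigma$-compact, hence meagre.

(iv) For $n\ge3$, $B_m\to\infty$ as $m\to\infty$. Given $I$, choose $m$ with $B_m\ge nI$. The map sending a Walras field to its $m$-jet at $\bar P$ is linear, continuous and onto, hence open. By the proof of (iii), the fields that agree near $\bar P$ with the excess demand of an economy with $I$ types form a meagre set. Take the union over $I$ and over a countable dense set of points $\bar P$. The Walras fields form a Fréchet space, so the complement of this union is residual and dense. □
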